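# Testing an additive component when the design reacts to past responses

Claude

*Autonomous unpublished manuscript*

We test whether one component of an additive regression function is a polynomial when each design point may depend, through an unknown rule, on all earlier observations. The errors are martingale differences with bounded conditional variance. The regression function is bounded, its components are Hölder of order $t\le1$, and these bounds are known. Our test keeps its level in finite samples under every design rule. If the conditional design density is bounded away from zero and $t\ge1/2$, it detects alternatives of unknown smoothness $s\ge1$ at the rate $(\sqrt{\log\log n}/n)^{2s/(4s+1)}$. Härdle, Sperlich and Spokoiny obtained this rate for deterministic designs, Gaussian errors and Lipschitz nuisance components. For a fixed number $d\ge2$ of covariates and conditional densities bounded above and below, we show that the minimax separation rate is $n^{-\min\{2s/(4s+1),\ s(2t+1)/(4s+1),\ t\}}$. The condition $t\ge1/2$ is therefore necessary for the univariate rate.

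KEY WORDS: Adaptively collected data; Additive model; Haar basis; Martingale; Minimax testing; Oracle property.

## 1. INTRODUCTION

An *additive model* describes the mean of a response by a function

$$F(x)=f_1(x_1)+\dots+f_d(x_d).$$

Each summand is the effect of one covariate, and one often wants to know whether a given effect is absent or linear. Härdle, Sperlich and Spokoiny (2001), HSS below, proposed a multiscale test built from least squares Haar coefficients. They assumed a regular deterministic design, homoskedastic Gaussian errors, and nuisance components that Haar sums approximate as well as they approximate Lipschitz functions. Their test has the correct asymptotic level and detects a component of unknown smoothness $s$ at a distance of order

$$\big(\sqrt{\log\log n}/n\big)^{\gamma},\qquad \gamma=\frac{2s}{4s+1}.\tag{1}$$

In the univariate white noise model, $n^{-\gamma}$ is optimal for known $s$ (Ingster 1993) and (1) is optimal for unknown $s$ (Spokoiny 1996). The nuisance components thus cost nothing, and we speak of the *oracle rate*.

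Later component tests include those of Fan and Jiang (2005), Mammen and Sperlich (2022) and Chatla (2022). Wahl (2014) proved oracle results for estimation with rough nuisance components, and Jirak, Meister and Rohde (2026) proved asymptotic equivalence with a white noise experiment. These papers treat independent observations. Specification tests for time series typically rely on stationarity and mixing, see Gao, Tong and Wolff (2002).

In adaptive experiments and controlled systems, however, covariates are chosen in the light of earlier responses. Such *feedback* is harmful to $\chi^2$ statistics. Suppose that a cell holds $r$ observations of pure Gaussian noise with standardized mean $Z$. Give it $r$ more observations if $|Z|>1$, and $3r$ more otherwise. The square of the final standardized mean has expectation $1+\frac14\boldsymbol E(Z^2-1)_+\approx1.12$. A sum over $K$ such cells is shifted by a multiple of $K$, while its standard deviation has order $\sqrt K$.

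Inference under feedback has mainly been developed for finite-dimensional parameters. Deshpande, Mackey, Syrgkanis and Taddy (2018) corrected least squares by recursively computed weights, see also Khamaru et al. (2021). Lin, Ying et al. (2023) showed that adaptively chosen nuisance regressors can make one coefficient harder to estimate. Lin, Khamaru and Wainwright (2023) allowed a nonparametric nuisance term when the selection probabilities are known.

In this paper we extend the oracle result of HSS to unknown feedback and determine when it holds. Let $d\ge2$ be fixed and $s\ge1$. Suppose that the conditional design densities are bounded above and below and that the conditional error variances are bounded. The minimax rate then has three regimes.

| Nuisance smoothness | Minimax separation rate |
|---|---|
| $1/2\le t\le1$ | $n^{-2s/(4s+1)}$ |
| $s/(2s+1)\le t<1/2$ | $n^{-s(2t+1)/(4s+1)}$ |
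| $0<t<s/(2s+1)$ | $n^{-t}$ |

One test attains all three rates without knowing $s$, with the factor in (1) appearing in the first regime only. The middle regime is caused by feedback: without it, $t\ge\gamma$ already gives the rate $n^{-\gamma}$. Canonne et al. (2023) found a related gap between oblivious and adaptive contamination in robust mean testing.

Several ingredients are borrowed. Our weight update is a version of the recursion of Deshpande et al. (2018). We run it through successively coarser Haar spaces, which handles a nuisance dimension of order $n$ without a pilot estimator or a logarithmic loss. Learning a direction on one half of the sample and testing it on the other follows Kim and Ramdas (2024) and Lundborg et al. (2024). The critical values use an exponential inequality of the type in Bercu and Touati (2008). The lower bound uses Ingster's random bumps and, as in Robins et al. (2009), ties the design to the nuisance function. Its new part is a design rule under which a rough nuisance component imitates any small predictable drift.

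Section 2 describes the procedure and Section 3 states the results. Examples, including deterministic designs, are in Section 4 and proofs are in Section 5.

### 1.1 Model and testing problem

The pairs $(X_i,Y_i)\in[0,1]^d\times\mathbb R$, $i\le n$, are adapted to a filtration $(\mathcal F_i)$ and satisfy

$$Y_i=F(X_i)+\xi_i$$

with $F$ additive. The *design rule* is the sequence of conditional laws of $X_i$ given $\mathcal F_{i-1}$. It is unknown, may use unobserved randomization, and may depend on $F$, as it does in an autoregression.

Fix an integer $q\ge0$. The hypothesis $H_0$ says that $f_1$ is a polynomial of degree at most $q$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2([0,1]^d)$, and $|\cdot|$ for the Euclidean norm. Let $e_k$, $k\ge1$, be the orthonormal Legendre polynomial of degree $q+k$ in $x_1$, and set

$$\theta_k=\langle e_k,F\rangle=\int_0^1e_kf_1,\qquad \Delta^2=\sum_{k\ge1}\theta_k^2 .$$

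Then $\Delta$ is the $L_2$ distance from $f_1$ to $H_0$. We look for the smallest $\Delta$ at which the two error probabilities can be kept below given numbers $\alpha,\beta\in(0,1)$, uniformly over regression functions, error laws and design rules.

## 2. TESTING PROCEDURE

The procedure uses the constants $\sigma,L,t,\kappa$ of Section 3.1 and a resolution limit $\bar G$, which is a power of two or $\infty$.

### 2.1 Additive Haar spaces

For a power of two $G$, divide $[0,1]$ into $G$ equal cells. Let $\mathcal S_G$ be the space of additive functions whose components are constant on these cells, and let $\Pi_G$ be the orthogonal projector onto it. On additive functions, $\Pi_G$ acts by averaging over the cubes of the grid. Its kernel is

$$\mathcal K_G(x,y)=1-d+G\sum_{m=1}^d\mathbf 1(x_m\text{ and }y_m\text{ lie in the same cell}).$$

In particular,

$$|\mathcal K_G(x,y)|\le dG,\qquad \int|\mathcal K_G(x,y)|\,dy\le2d.\tag{2}$$

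### 2.2 Sequential weights

Split the sample into two consecutive halves of length $N=\lfloor n/2\rfloor$. Set

$$l_n=\lceil\log_2\log n\rceil,\qquad M=\kappa N/24,\qquad M_l=2^{-l}M .$$

We assume throughout that $n\ge3$ and $M_{l_n}\ge d$. Let $G_l$ be the largest power of two not exceeding $\min(\bar G,M_l/d)$.

Divide each half into consecutive *stages* $l=0,\dots,l_n$. Stage $l<l_n$ has $N_l=\lfloor2^{-l-2}N\rfloor$ observations. The last stage has the remaining $N_{l_n}\ge N/2$.

Given a function $u$ of $x_1$, we estimate $\langle u,F\rangle$ from one half as follows. Start with $U=u$. At the beginning of stage $l$, record $U^{(l)}=U$ and replace $U$ by $\Pi_{G_l}U$. For each observation $i$ of the stage, in time order, set

$$w_i=U(X_i)/M_l,\qquad U\leftarrow U-w_i\,\mathcal K_{G_l}(X_i,\cdot).\tag{3}$$

Let $U^{(l_n+1)}$ be the final value of $U$. The estimate and its bias allowance are

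$$\widehat\Lambda(u)=\sum_iw_iY_i,\qquad B(u)=L\sum_{l=0}^{l_n}G_l^{-t}\Big(\|U^{(l)}\|+\sum_{i\in\text{stage }l}|w_i|\Big)+L\|U^{(l_n+1)}\|.$$

The function $U$ is the part of $u$ that the weights have not yet reproduced. The weight $w_i$ is linear in $u$ and does not involve later design points. This is what makes the noise term a martingale.

### 2.3 Level test statistics

Compute $\widehat\theta_k=\widehat\Lambda(e_k)$ from the first half. For a level $j\ge0$, let $u_j$ be the function $\sum_{k\le2^j}\widehat\theta_ke_k$ divided by its norm, with $u_j=0$ if the sum vanishes. From the second half compute $T_j=\widehat\Lambda(u_j)$, $B_j=B(u_j)$ and, with the same weights,

$$V_j=\sum_iw_i^2\big\{(|Y_i|+L)^2+\sigma^2\big\}.$$

### 2.4 A multiscale test and its critical values

Let $\mathcal J$ be a finite set of levels, by default $\{0,\dots,\lfloor\log_2n\rfloor\}$. Set

$$z=1+\log(|\mathcal J|/\alpha),\qquad \varepsilon=(\sigma+L)/\sqrt M,\qquad \lambda=\sqrt z/\varepsilon .$$

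The test is

$$\phi^*=\mathbf 1\Big(\max_{j\in\mathcal J}(T_j-c_j)>0\Big),\qquad c_j=B_j+\lambda V_j/2+z/\lambda .$$

## 3. MAIN RESULTS

### 3.1 Assumptions

Let $\sigma,L>0$ and $t,\kappa\in(0,1]$.

**Condition (N).** *For every $i$, $\boldsymbol E(\xi_i\mid\mathcal F_{i-1},X_i)=0$ and $\boldsymbol E(\xi_i^2\mid\mathcal F_{i-1},X_i)\le\sigma^2$.*

**Condition (D).** *We have $\sup|F|\le L$, and $\sup|F-\Pi_GF|\le LG^{-t}$ for every power of two $G$.*

The approximation condition of HSS asks for a root mean square error of order $1/n$ at a resolution of order $n$. This corresponds to $t=1$.

**Lemma 1.** *Condition (D) holds if $\sup|F|\le L$ and $|f_m(x)-f_m(y)|\le L_m|x-y|^t$ with $\sum_mL_m\le L$.*

For power, the design has to keep exploring the cube.

**Condition (E).** *For all $i$, all powers of two $G\le\bar G$ and all $S\in\mathcal S_G$,*

$$\boldsymbol E\big(S^2(X_i)\mid\mathcal F_{i-1}\big)\ge\kappa\|S\|^2 .$$

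**Condition (E+).** *Given $\mathcal F_{i-1}$, the point $X_i$ has a density with values in $[\kappa,1/\kappa]$.*

The lower bound in (E+) alone implies (E) with $\bar G=\infty$. Neither condition requires stationarity, mixing or a smooth density.

**Condition (S).** *For some $s\ge1$ and $R>0$, we have $\sum_{k>K}\theta_k^2\le R^2K^{-2s}$ for all $K\ge1$.*

By Jackson's theorem, (S) holds with $R$ a constant multiple of the Sobolev or Hölder norm of order $s$ of $f_1$.

### 3.2 Properties of the test

The first result makes no assumption on the design.

**Theorem 1.** *Under (N), (D) and $H_0$, we have $\boldsymbol P(\phi^*=1)\le\alpha$.*

To describe the power, set

$$b=L\kappa^{-1/2}G_0^{-t},\qquad a=\varepsilon\sqrt z+b .$$

**Theorem 2.** *Assume (N), (D) and (E). There is a constant $C$, depending only on $\beta$, such that $\boldsymbol P(\phi^*=0)\le\beta$ whenever some $K=2^j$ with $j\in\mathcal J$ satisfies*

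$$\sum_{k\le K}\theta_k^2\ge Ca\big(a+\varepsilon\sqrt K+b\log^{3/2}n\big).\tag{4}$$

*If (E+) holds, $K\le n^{0.45}$ and $n\ge n_0(d,\kappa,q)$, the factor $\log^{3/2}n$ can be omitted.*

*Remark 3.1.* The first assertion allows $d$ to grow and $\kappa$ to decrease with $n$. For example, if $t=1$, $\bar G=\infty$ and $d\le\kappa\sqrt n$, then $b$ is at most an absolute multiple of $\varepsilon$.

In the rate statements, $d,q,\kappa,\sigma,L,t,s,R,\alpha,\beta$ are fixed and constants may depend on them. Define

$$\rho_n=n^{-\min\{\gamma,\ \gamma(t+1/2),\ t\}} .$$

**Theorem 3.** *Assume (N), (D), (S), and (E) with $\bar G=\infty$. If $t\le s/(2s+1)$, assume also (E+). For large $n$, the test with the default levels has $\boldsymbol P(\phi^*=0)\le\beta$ whenever*

$$\Delta\ge C\Big\{\big(\sqrt{\log\log n}/n\big)^\gamma+\rho_n\Big\}.$$

*With a single level chosen according to $s$, the condition $\Delta\ge C\rho_n$ suffices.*

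### 3.3 A lower bound

**Theorem 4.** *Let $d\ge2$, $\kappa<1$ and $\alpha+\beta<1$, and consider all laws satisfying (N), (D), (E+) and (S).*

*(i) There is $c>0$ such that, for large $n$, every test of level $\alpha$ has type II error probability above $\beta$ at some law with $\Delta\ge c\rho_n$.*

*(ii) Suppose that $1/4<t<1/2$ and that the errors are required to be conditionally $\mathcal N(0,\sigma^2)$. Then (i) holds with $\rho_n/\log^2n$ in place of $\rho_n$.*

All functions used in the proof satisfy the Hölder condition of Lemma 1, and their first components lie in a Hölder ball of order $s$. Theorems 1, 3 and 4(i) give the table in the introduction.

Condition (D) weakens as $t$ decreases. Part (ii) therefore shows that, even with Gaussian errors, the oracle rate is missed by a power of $n$ for every $t<1/2$. We do not determine the exact Gaussian rate in that range, and we do not reprove the necessity of the $\log\log n$ factor.

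The next statement shows that feedback is responsible for the threshold $1/2$.

**Proposition 1.** *Assume (N), (D), (E+) and (S). Suppose also that, given the whole design, the errors are independent and centered with variances at most $\sigma^2$. For large $n$, some test of level $\alpha$ has type II error probability at most $\beta$ whenever $\Delta\ge C(n^{-\gamma}+n^{-t})$.*

### 3.4 Extensions

#### 3.4.1 Unknown $\sigma$ and $L$

Let the errors be conditionally $\mathcal N(0,\sigma^2)$ and suppose that $G_0^{-t}\log n=O(n^{-1/2})$. This is the case if $t>1/2$ and $\bar G=\infty$. Replace $L$ by $\log n$ in $B_j$, set $\bar\sigma^2=4n^{-1}\sum_iY_i^2$, and use

$$c_j=B_j+\bar\sigma\sqrt{z/M}\,\Big(1+\frac M2\sum_iw_i^2\Big).$$

The conditional mean of $\exp\{-Y_i^2/(2\sigma^2)\}$ is at most $2^{-1/2}$, so $\boldsymbol P(\bar\sigma<\sigma)\le e^{-n/5}$. Moreover, $\exp(\lambda\sum w_i\xi_i-\lambda^2\sigma^2\sum w_i^2/2)$ has mean one. Taking $\lambda=\sqrt{zM}/\sigma$ in the proof of Theorem 1 bounds the size by $\alpha+e^{-n/5}$ once $\log n\ge L$.

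Under (E), Lemma 3 below gives $c_j=O_P(\sqrt{z/n})$. The power proof needs nothing else about $c_j$, so the rate (1) is retained.

#### 3.4.2 Optional stopping

Apply the test at the sample sizes $2^k$ with levels $\alpha/\{k(k+1)\}$. The probability of ever rejecting a true hypothesis is at most $\alpha$. Since $z$ is still of order $\log\log n$, the adaptive rate in Theorem 3 is unchanged.

## 4. EXAMPLES

### 4.1 Adaptive experiments and autoregression

Suppose that at each step the design point is uniform with probability $\kappa$ and is otherwise chosen by an arbitrary algorithm. Then (E) holds. The analyst need not know the algorithm, or which points were uniform.

Next let $X_i=(Y_{i-1},\dots,Y_{i-d})$, with $F$ bounded on $\mathbb R^d$. Suppose that the conditional error densities are uniformly bounded away from zero on compact sets. Give weight zero to points outside the cube and extend the step functions by zero there. This does not affect the proofs under (E).

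Given the history up to time $i-d-1$, the density of $X_i$ is a product of $d$ error densities, so it is bounded below on the cube. Hence (E) holds for the subsample consisting of every $(d+1)$th observation.

### 4.2 Deterministic designs

**Corollary 1.** *Let the design be deterministic and the errors independent and centered, with variances at most $\sigma^2$. Assume (S), and (D) with $t>1/2$. Suppose that $n^{1/(2t)}\le\bar G=o(n/\log n)$ and*

$$n^{-1}\sum_{i\le n}S^2(X_i)\ge4\kappa\|S\|^2,\qquad S\in\mathcal S_{\bar G}.\tag{5}$$

*Apply $\phi^*$ to the first $\lfloor n/4\rfloor$ observations in a random order. The test has level $\alpha$. Its type II error probability is at most $\beta+o(1)$ when $\Delta$ exceeds a constant multiple of (1).*

This gives the rate of HSS with a finite-sample level, heteroskedastic errors having only two moments, and rougher nuisance components. Condition (5) differs from their design condition. It concerns all components, but for Lipschitz functions it is needed only at resolution $\sqrt n$.

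## 5. PROOFS

### 5.1 Proof of Lemma 1

The projector $\Pi_G$ replaces each $f_m$ by its cell averages. This changes $f_m$ by at most $L_mG^{-t}$. ∎

### 5.2 Some properties of the weights

**Lemma 2.** *Assume (D). For every design, $\|U^{(l)}\|$ is nonincreasing in $l$, and*

$$\Big|\sum_iw_iF(X_i)-\langle u,F\rangle\Big|\le B(u),\tag{6}$$

$$\sum_iw_i^2\le\frac1M\sum_{l\le l_n}2^l\|U^{(l)}\|^2,\qquad B(u)\le6b\sum_{l\le l_n}2^{3l/2}\|U^{(l)}\|+L\|U^{(l_n+1)}\|.\tag{7}$$

*Proof.* Fix a stage $l$ and write $\Pi=\Pi_{G_l}$. By (3), $\Pi U^{(l)}=U^{(l+1)}+\sum w_i\mathcal K_{G_l}(X_i,\cdot)$, with the sum taken over the stage. Hence

$$\langle U^{(l)},F\rangle-\langle U^{(l+1)},F\rangle=\langle U^{(l)},F-\Pi F\rangle+\sum w_i\,\Pi F(X_i).$$

Summing over $l$ and using (D) gives (6).

Since $\mathcal K_{G_l}(x,x)\le M_l$, one step $U\to U'$ satisfies

$$\|U'\|^2=\|U\|^2-2w_iU(X_i)+w_i^2\mathcal K_{G_l}(X_i,X_i)\le\|U\|^2-U^2(X_i)/M_l .\tag{8}$$

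Projections do not increase the norm either. Within stage $l$, (8) gives $\sum w_i^2\le\|U^{(l)}\|^2/M_l$. By the Cauchy–Schwarz inequality, $\sum|w_i|\le(24/\kappa)^{1/2}2^{l/2}\|U^{(l)}\|$. Together with $G_l^{-t}\le2^lG_0^{-t}$, this proves (7). ∎

**Lemma 3.** *Assume (N), (D) and (E). If $\|u\|\le1$ and $u$ is determined before the half begins, then*

$$\boldsymbol E\sum_iw_i^2\le2/M,\qquad \boldsymbol EB(u)\le21b+\varepsilon,\qquad \boldsymbol E|\widehat\Lambda(u)-\langle u,F\rangle|\le21(b+\varepsilon).$$

*Proof.* Before step $i$, the function $U$ is an $\mathcal F_{i-1}$-measurable element of $\mathcal S_{G_l}$. By (8) and (E),

$$\boldsymbol E(\|U'\|^2\mid\mathcal F_{i-1})\le(1-\kappa/M_l)\|U\|^2 .$$

We have $\kappa N_l/M_l\ge3$ for $l<l_n$, and $\kappa N_{l_n}/M_{l_n}\ge12\log n$. Therefore

$$\boldsymbol E\|U^{(l)}\|^2\le16^{-l}\quad(l\le l_n),\qquad \boldsymbol E\|U^{(l_n+1)}\|^2\le n^{-12}.\tag{9}$$

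The first two claims follow from (7). By (N), the terms $w_i\xi_i$ are martingale differences, so $\boldsymbol E(\sum w_i\xi_i)^2\le2\sigma^2/M\le2\varepsilon^2$. The last claim now follows from (6). ∎

For given $K$, let $\theta$ and $\widehat\theta$ be the vectors of the first $K$ true and estimated coefficients. Let $\mathcal U$ be the unit ball of the span of $e_1,\dots,e_K$.

**Lemma 4.** *Under (N), (D) and (E), with an absolute constant $C$,*

$$\boldsymbol E|\widehat\theta-\theta|\le C\big(\varepsilon\sqrt K+b\log^{3/2}n\big).$$

*If (E+) holds, $K\le n^{0.45}$ and $n\ge n_0(d,\kappa,q)$, the logarithm can be omitted. In that case, for either half,*

$$\boldsymbol E\sup_{u\in\mathcal U}B(u)\le C(b+\varepsilon),\qquad \boldsymbol E\sup_{u\in\mathcal U}\sum_iw_i^2\le C/M .\tag{10}$$

*Proof.* Let $\nu_l=\sup_{u\in\mathcal U}\|U^{(l)}\|$, so that $\nu_l\le1$. By linearity and (9), $\boldsymbol E\nu_{l_n+1}^2\le Kn^{-12}$.

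The noise part of $\widehat\theta-\theta$ has expected squared length at most $2K\varepsilon^2$. By linearity, (6) and (7), the remaining part has length at most

$$\sup_{u\in\mathcal U}B(u)\le6b\sum_{l\le l_n}2^{3l/2}\nu_l+L\nu_{l_n+1}.$$

Since $2^{l_n}\le2\log n$, the first claim follows. The other claims follow from this display and (7) once we show that, under (E+),

$$\boldsymbol E\nu_l^2\le16^{-l}+Kn^{-1/2}(\log n)^{C'},\qquad l\le l_n.\tag{11}$$

Here and below, $C'$ denotes constants depending on $d,\kappa,q$.

Let $Z(x)\in\mathbb R^K$ collect the current functions $U$ started from $e_1,\dots,e_K$, and put $I=\int|Z|^4$. Legendre polynomials satisfy $e_k^2(x)\le C'\min\{k,[x(1-x)]^{-1/2}\}$, see Szegő (1975, Section 7.3). Thus initially $I\le K\sum_k\int e_k^4\le C'K^2\log(2K)$. Projections do not increase $I$, by Jensen's inequality.

For one step put $h(y)=|\mathcal K_{G_l}(X_i,y)|/M_l\le1$. Convexity gives

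$$|Z'(y)|^4\le(1+h)^3\big(|Z(y)|^4+h|Z(X_i)|^4\big)\le(1+7h)|Z(y)|^4+8h|Z(X_i)|^4 .$$

By (2) and (E+), the step multiplies $\boldsymbol EI$ by at most $1+30d/(\kappa M_l)$. Also $\sum_{l<l_n}N_l/M_l\le6l_n/\kappa$. Hence $\boldsymbol EI\le K^2(\log n)^{C'}$ at all times before the last stage.

Now let $\Gamma=\int ZZ^\top$. It starts at the identity, projections do not increase it in the semidefinite order, and its operator norm at the beginning of stage $l$ is $\nu_l^2$. By (8) and (E),

$$\Gamma'\preceq(1-\kappa/M_l)\Gamma-D_i,\qquad D_i=M_l^{-1}\big\{ZZ^\top(X_i)-\boldsymbol E(ZZ^\top(X_i)\mid\mathcal F_{i-1})\big\}.$$

Iterating gives $\nu_l^2\le16^{-l}+\|\sum_ip_iD_i\|_{\rm HS}$. The sum runs over the earlier stages and the $p_i\in[0,1]$ are deterministic. The $D_i$ are martingale differences, so the expected squared Hilbert–Schmidt norm is at most $N\max\boldsymbol EI/(\kappa M_{l_n}^2)$. Since $M_{l_n}\ge M/(2\log n)$, this proves (11). ∎

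### 5.3 Proof of Theorem 1

Under $H_0$ we have $\langle u_j,F\rangle=0$. By (6), $T_j-B_j\le\sum w_i\xi_i$.

The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. With (N), it gives

$$\boldsymbol E\Big(\exp\big\{\lambda w_i\xi_i-\lambda^2w_i^2(\xi_i^2+\sigma^2)/2\big\}\,\Big|\,\mathcal F_{i-1},X_i\Big)\le1 .$$

Since $|\xi_i|\le|Y_i|+L$, successive conditioning yields $\boldsymbol E\exp\{\lambda(T_j-B_j)-\lambda^2V_j/2\}\le1$. Therefore $\boldsymbol P(T_j>c_j)\le e^{-z}\le\alpha/|\mathcal J|$. Summing over $j$ completes the proof. ∎

### 5.4 Proof of Theorem 2

The conditional mean of $(|Y_i|+L)^2+\sigma^2$ is at most $8(\sigma+L)^2$. Lemma 3 therefore gives $\boldsymbol EV_j\le16\varepsilon^2$ and $\boldsymbol Ec_j\le21a$.

Put $a'=\varepsilon\sqrt K+b\log^{3/2}n$, omitting the logarithm in the second case of the theorem. Apply Lemma 3 to $u_j$ in the second half and to $\sum_{k\le K}\theta_ke_k/|\theta|$ in the first half. Together with Lemma 4 and Markov's inequality, this gives $C_1=C_1(\beta)$ such that, with probability at least $1-\beta$,

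$$T_j-c_j\ge\langle u_j,F\rangle-C_1a,\qquad \widehat\theta^\top\theta\ge|\theta|^2-C_1a|\theta|,\qquad |\widehat\theta|\le|\theta|+C_1a' .$$

Take $C=64C_1^2$ in (4). Then $C_1a\le|\theta|/8$ and $C_1^2aa'\le|\theta|^2/64$. On the above event,

$$\widehat\theta^\top\theta\ge|\theta|^2/2>C_1a|\widehat\theta| .$$

Since $\langle u_j,F\rangle=\widehat\theta^\top\theta/|\widehat\theta|$, the test rejects. ∎

### 5.5 Proof of Theorem 3

Here $\varepsilon\asymp n^{-1/2}$ and $b\asymp n^{-t}$. Choose $K=2^j\asymp(a\varepsilon)^{-2/(4s+1)}$, which is $O(n^{2/5})$. By (S), $|\theta|^2\ge\Delta^2-R^2K^{-2s}$. Both $K^{-2s}$ and $a\varepsilon\sqrt K$ have order $(a\varepsilon)^{2\gamma}$. Since $b\le a$, condition (4) holds if $\Delta$ exceeds a constant multiple of

$$(\sqrt z/n)^\gamma+n^{-\gamma(t+1/2)}+\big(\sqrt{z/n}+n^{-t}\big)\log^{3/4}n .$$

The term containing $\sqrt{z/n}$ is negligible because $\gamma<1/2$. If $t>s/(2s+1)$, then $t>\gamma(t+1/2)$, so the term containing $n^{-t}$ is negligible too. Otherwise (E+) removes the logarithm. Finally, $z\asymp\log\log n$ for the default levels and $z\asymp1$ for a single level. ∎

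### 5.6 Imitating a predictable drift

Call a law $Q$ of the sample a *drift law* if it has two properties:

- Each $X_i$ is uniform and independent of the past.
- We have $Y_i=\mu_i+W_i$, where $\mu_i$ is a function of the past observations and $X_i$. Given these, $W_i$ has mean zero and a constant variance $v^2>0$.

Let $y$ be a number with $|(y-\mu_i)W_i|\le v^2$. The response *tilted to $y$* has density

$$1+(y-\mu_i)W_i/v^2\tag{12}$$

with respect to its conditional law under $Q$. Its mean is $y$ and its variance is at most $2v^2$.

Define $\eta>0$ by $e^{288\eta}=\min(2,1/\kappa)$, and put $\bar n=\lceil8n/\eta\rceil$.

**Lemma 5.** *Let $d\ge2$, $\kappa<1$ and $0<A\le L\bar n^{-t}/2$. Let $Q$ be a drift law with*

$$|\mu_i|\le\eta A,\qquad A|W_i|\le\eta v^2 .\tag{13}$$

*For $\omega\in\{-1,1\}^{\bar n+1}$, let $g_\omega$ interpolate linearly the values $A\omega_c$ at the points $c/\bar n$, $c=0,\dots,\bar n$. There are laws $P_\omega$ with $F(x)=g_\omega(x_2)$ that satisfy (D) and (E+) and whose responses are tilted to $F(X_i)$. They can be chosen so that the total variation distance between their uniform mixture and $Q$ tends to zero.*

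*Proof.* We have $|g_\omega(x)-g_\omega(y)|\le2A\min(1,\bar n|x-y|)\le L|x-y|^t$, so Lemma 1 gives (D).

*The design rule.* Points are generated by proposal and acceptance. The rule maintains a function

$$H(\omega)=\sum_{c=0}^{\bar n}h_c\omega_c+\sum_{c=1}^{\bar n}J_c\omega_{c-1}\omega_c ,$$

initially zero. Its coefficients depend only on the record of proposals, decisions and responses. The law $\pi_H\propto e^H$ will be the posterior of a uniform $\omega$ given this record.

To produce observation $i$, propose a uniform point $x$. Let $[(c-1)/\bar n,c/\bar n)$ be the cell containing $x_2$, and let $\mu$ be the value of $\mu_i$ at $X_i=x$. Form $H^x$ from $H$ by setting $J_c=0$ and changing $h_{c-1},h_c$ so that both $\omega_{c-1}$ and $\omega_c$ have mean $\mu/A$ under $\pi_{H^x}$.

This is possible because $J_c=0$ splits the chain into two independent parts. Summing over the signs to the right of $c$ leaves a factor proportional to $e^{\tau\omega_c}$ with $|\tau|\le|J_{c+1}|$, and $\tau=0$ if $c=\bar n$. We take $h_c=\operatorname{artanh}(\mu/A)-\tau$. The left part is treated in the same way.

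Under $P_\omega$, accept the proposal with probability $\chi/n$, where

$$\chi=\pi_{H^x}(\omega)/\pi_H(\omega).$$

The ratio $\chi$ depends on $\omega$ only through $(\omega_{c-1},\omega_c)$. The posterior is updated as follows.

- After a rejection, it is proportional to $\pi_H\,(1-\chi/n)$, and a new point is proposed.
- After an acceptance, it is $\pi_{H^x}$. We set $X_i=x$ and draw $Y_i$ tilted to $g_\omega(x_2)$. This multiplies the posterior by the factor (12).

Each of these factors is a positive function of $(\omega_{c-1},\omega_c)$. Its logarithm is a linear combination of $1,\omega_{c-1},\omega_c$ and $\omega_{c-1}\omega_c$, with coefficients bounded by the sup norm of the logarithm. So the posterior keeps the form $\pi_H$.

We *halt* this mechanism once some cell has received $\lfloor\eta n\rfloor$ proposals. From then on $\chi=1$, and the responses are still tilted to $g_\omega(x_2)$.

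*Condition (E+).* We claim that until the halt, for $n\ge4$,

$$|J_c|\le8\eta,\qquad |h_c|\le22\eta\qquad\text{for all }c.\tag{14}$$

Suppose that (14) has held so far. The two reset values of $h$ are then at most $2\eta+8\eta=10\eta$ in modulus. Hence $|H^x-H|\le8\eta+2(22+10)\eta=72\eta$, and

$$e^{-144\eta}\le\chi\le e^{144\eta}\le2.\tag{15}$$

A rejection therefore changes each affected coefficient by at most $4/n$. By (13), the factor (12) differs from one by at most $2\eta$, so a response changes each affected coefficient by at most $4\eta$.

Since the start or its last reset, $J_c$ has been affected by at most one response and $\eta n$ rejections. This gives $|J_c|\le8\eta$. Likewise, $h_c$ has been affected by at most one response and $2\eta n$ rejections, which gives $|h_c|\le10\eta+4\eta+8\eta$. Thus (14) and (15) hold by induction.

Let $\mathcal F_{i-1}$ be generated by the record up to response $i-1$. For fixed $\omega$, the conditional density of $X_i$ is a mixture of normalized functions $x\mapsto\chi$. By (15), it lies between $e^{-288\eta}$ and $e^{288\eta}$. This is (E+).

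*The mixture.* Now let $\omega$ be uniform, and consider a proposal made before the halt. Given the record and $x$, it is accepted with probability $\sum_\omega\pi_H\chi/n=1/n$. Given acceptance, $g_\omega(x_2)$ has posterior mean $\mu$, so the density (12) averages to one.

Until the halt, the record thus has the same law as in a simpler experiment. In that experiment, proposals are accepted independently with probability $1/n$ and responses follow $Q$, so the sample has law $Q$.

It remains to bound the probability of a halt before the $n$th acceptance in the simpler experiment. The first $2n^2$ proposals contain $n$ acceptances with probability tending to one. The number of these proposals in a given cell is binomial with mean at most $\eta n/4$. Some cell receives $\eta n/2$ or more with probability at most $\bar ne^{-\eta n/12}\to0$. ∎

### 5.7 Proof of Theorem 4

It suffices to find a mixture of null laws and a mixture of alternatives whose total variation distance is below $1-\alpha-\beta$. For (i), put $v^2=\sigma^2/2$, so that tilted responses satisfy (N).

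**The case $t<s/(2s+1)$.** Take $A=L\bar n^{-t}/2$ and $F=\eta Ae_1/\sup|e_1|$. Let $Q$ have a uniform design and independent errors $\pm v$ with equal probabilities. For large $n$, this is an admissible alternative with $\Delta\asymp n^{-t}$. It is also a drift law satisfying (13), so Lemma 5 applies.

**Alternatives for $t\ge s/(2s+1)$.** Let $\psi\ne0$ be infinitely differentiable, supported in $(0,1)$, bounded by one, and orthogonal to polynomials of degree at most $q$. With $t'=\min(t,1/2)$, set

$$K=\big\lceil C_2n^{(2t'+1)/(4s+1)}\big\rceil,\qquad r=c_2K^{-s},\qquad F_\zeta(x)=r\sum_{k=1}^K\zeta_k\psi(Kx_1-k+1).$$

The $\zeta_k$ are independent uniform signs. For small $c_2$, each $F_\zeta$ satisfies (S) and the condition of Lemma 1. Its distance from $H_0$ is $r\|\psi\|\asymp\rho_n$.

Put $\delta=(r/v)\sqrt{2n/K}$. Since $t'\ge s/(2s+1)$,

$$\delta^2\le CC_2^{-2s-1},\qquad r\delta\le CC_2^{-2s-1/2}n^{-t'},\tag{16}$$

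where $C$ does not depend on $C_2$. Take $C_2$ so large that $\delta\le\eta/2$.

We now define a drift law $Q$ together with numbers $\bar\zeta_k$, initially zero. Suppose that $X_{i,1}$ falls in the $k$th of the $K$ intervals, and put $\psi_i=\psi(KX_{i,1}-k+1)$. Let $\zeta^*$ take the two values $\pm(\bar\zeta_k^2+r^2/v^2)^{1/2}$, with mean $\bar\zeta_k$. This is a discrete step of the parabolic martingale, see Émery (1989). With $\operatorname{sgn}0=1$, set

$$\mu_i=r\psi_i\bar\zeta_k,\qquad W_i=\operatorname{sgn}(\psi_i)\,v^2(\zeta^*-\bar\zeta_k)/r .$$

Then $W_i$ has mean zero and variance $v^2$. After the response, update

$$\bar\zeta_k\leftarrow\bar\zeta_k+r\psi_i(1-\bar\zeta_k^2)W_i/v^2 .\tag{17}$$

The new value is a convex combination of $\bar\zeta_k$ and $\zeta^*$. Each visit therefore increases $\bar\zeta_k^2$ by at most $r^2/v^2$. During the first $2n/K$ visits we have $|\bar\zeta_k|,|\zeta^*|\le\delta$, and hence

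$$|\mu_i|\le r\delta,\qquad |W_i|\le2\delta v^2/r .\tag{18}$$

Let $Q_\zeta$ have a uniform design and responses tilted to $F_\zeta(X_i)$. This is legitimate because (12) differs from one by at most $4\delta$. The factor (12) equals $1+r\psi_i(\zeta_k-\bar\zeta_k)W_i/v^2$. By induction and Bayes' formula, the signs remain independent under the posterior, with means given by (17). The factor therefore averages to one, and the mixture of the $Q_\zeta$ has the same transition laws as $Q$.

If an interval is about to be visited more than $2n/K$ times, we abandon the scheme. From then on, $Y_i=\pm v$ under $Q$ and $Y_i=F_\zeta(X_i)\pm v$ under $Q_\zeta$, with fair signs. This happens with probability at most $Ke^{-n/(3K)}\to0$. Thus $Q$ is within $o(1)$ of a mixture of admissible alternatives.

**The case $s/(2s+1)\le t<1/2$.** Put $A=r\delta/\eta$. By (16), $A\le L\bar n^{-t}/2$ if $C_2$ is large. Before abandonment, (18) and $2\delta^2\le\eta^2$ give (13). After abandonment, (13) holds because $A\to0$. Lemma 5 supplies the null mixture.

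**The case $t\ge1/2$.** Let $P_0$ have $F=0$, a uniform design, and responses tilted to zero. The conditional $\chi^2$ divergence of each response from its law under $Q$ is $\mu_i^2/v^2$. By the chain rule, (16) and (18), the Kullback–Leibler divergence of $P_0$ from $Q$ is at most

$$nr^2\delta^2/v^2\le CC_2^{-4s-1}.$$

For large $C_2$, Pinsker's inequality completes the proof of (i).

**Gaussian errors.** In the two constructions with $t<1/2$, let every $W_i$ be $\mathcal N(0,\sigma^2)$ conditioned on $|W_i|\le\sigma\log n$. Use the same law in place of $\pm v$ after abandonment. Now $v^2=\sigma^2+O(n^{-2})$.

In the bump construction, keep the definitions of $K$, $\delta$ and $A$, but replace $r$ by $r/\log^2n$ in $F_\zeta$, $\mu_i$ and (17). Abandon the scheme also when some $|\bar\zeta_k|$ exceeds $\delta$.

Given the design, each $\bar\zeta_k$ is a martingale with at most $2n/K$ steps, each bounded by $r\sigma/(v^2\log n)$. By Azuma's maximal inequality, the additional abandonment has probability at most $2K\exp\{-v^2\log^2n/(2\sigma^2)\}\to0$. Since $r\log n\to0$ and $A\log n\to0$, the tilts are legitimate and (13) holds. So the two mixtures are again within $o(1)$.

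Finally, replace each response law by $\mathcal N(F(X_i),\sigma^2)$. Keep the design rules, switching to uniform sampling if some $|Y_i-\mu_i|$ exceeds $\sigma\log n$.

Put $y=F(X_i)-\mu_i$. Because $t>1/4$ and $s\ge1$, we have $|y|\le n^{-1/4-c}$ for some $c>0$ and large $n$. On $|W|\le\sigma\log n$,

$$\exp\{yW/\sigma^2-y^2/(2\sigma^2)\}=1+yW/\sigma^2+O(y^2\log^2n).$$

Each replacement therefore has squared Hellinger distance $O(y^4\log^4n+n^{-2})=o(1/n)$, uniformly in the history. By successive conditioning, the joint laws change by $o(1)$ in total variation. This proves (ii). ∎

### 5.8 Proof of Proposition 1

Take $K\asymp n^{2/(4s+1)}$ and compute $\widehat\theta$ and $\widehat\theta'$ from the two halves, with $\bar G=\infty$. Given the design, these vectors are independent. By (6) and (10), their conditional biases have length $O_P(n^{-t}+n^{-1/2})$, and their conditional covariance matrices have norm $O_P(1/n)$. The inner product of the two noise vectors is therefore $O_P(\sqrt K/n)$.

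With $\varrho=n^{-\gamma}+n^{-t}$, it follows that

$$\widehat\theta^\top\widehat\theta'=|\theta|^2+O_P(|\theta|\varrho+\varrho^2),$$

uniformly over the model. Reject when this statistic exceeds a large multiple of $\varrho^2$. The claim follows because $\theta=0$ under $H_0$, while $|\theta|^2\ge\Delta^2-C\varrho^2$ by (S). ∎

### 5.9 Proof of Corollary 1

Let the filtration record the indices drawn and their responses. Then (N) holds, and Theorem 1 gives the level.

Generate the order by independent uniform labels. With probability tending to one, the first $\lfloor n/4\rfloor$ labels are below $1/2$. In that case all points with labels above $1/2$ remain available throughout.

We use the matrix Chernoff inequality (Tropp 2012). Consider a sum of independent positive semidefinite $p\times p$ matrices of norm at most $h$, whose mean has smallest eigenvalue at least $\mu$. The smallest eigenvalue of the sum is below $\mu/2$ with probability at most $pe^{-\mu/(8h)}$.

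Apply this to the Gram matrix on $\mathcal S_{\bar G}$ of the points with labels above $1/2$. Here $p,h\le d\bar G$, and we may take $\mu=2\kappa n$ by (5). With probability tending to one, these points satisfy $\sum S^2(X_i)\ge\kappa n\|S\|^2$ on $\mathcal S_{\bar G}$. Each draw is uniform on the remaining points, so the inequality in (E) then holds at every step.

Failure of that inequality at step $i$ is an $\mathcal F_{i-1}$-measurable event. At the first failure, switch to a uniform design with zero errors. The modified process satisfies (N) and (E), and agrees with the original with probability tending to one. Since $b\asymp\bar G^{-t}\le n^{-1/2}$, Theorem 2 and the calculation in Section 5.5 give the rate (1). ∎
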